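# The Smallest Convex Basin for Fine-Tuning Pre-Trained Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fine-tuning often assume that the risk is convex on a ball that is centered at the optimal weights and contains the pre-trained ones. We ask how much of this ball is needed, and answer the question for all convex basins that are symmetric about the line through these two points. The excess risk can be driven to zero with a dimension-independent number of samples if and only if the basin contains the *Thales ball*, whose diameter is the segment between the two points. For any other basin we compute the exact error floor. Going below it takes $\Omega(P)$ samples, or $e^{\Omega(P)}$ exact derivative queries, where $P$ is the number of weights. One algorithm, which is not told the basin, comes within $\varepsilon$ of the floor using $\widetilde O(\varepsilon^{-2})$ stochastic gradients. Gradient descent with small steps needs the whole centered ball, which has twice the radius. For $K$-armed contextual bandits with a pre-trained network, we obtain a dichotomy: dimension-independent regret $\widetilde O(K^{2/5}T^{4/5})$ is achievable when the basin contains the Thales ball, and linear regret is unavoidable otherwise.

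## 1 Introduction

Neural network losses are not convex, yet fine-tuning from good weights tends to succeed. One explanation is that pre-training delivers the weights to a region where the loss is convex. Terekhov [15] builds a theory of contextual bandits on this idea. The algorithm of that thesis, Explore Twice then Commit (E2TC), fits the last layer by Ridge regression and then runs stochastic gradient descent (SGD) from the resulting point $\omega_0$. The risk is assumed to be convex on a ball around the unknown minimizer $\omega^*$, called the *convex basin*.

The difficulty is that the learner cannot see the basin. The thesis observes that one can project onto a known safe set if the radius of the basin exceeds $2\|\omega_0-\omega^*\|$. Its Theorem 4.3 lowers the requirement to any radius above $\|\omega_0-\omega^*\|$, with an error bound that blows up as $\omega_0$ approaches the boundary. A centered ball cannot shrink further and still contain $\omega_0$. Most of that ball, however, is nowhere near the way from $\omega_0$ to $\omega^*$. Would a tube around the segment do, or an ellipsoid? *What is the smallest basin from which fine-tuning is possible?*

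The answer is the Thales ball

$$\{\omega:\ (\omega-\omega_0)^\top(\omega-\omega^*)\le 0\}.$$

It has both $\omega_0$ and $\omega^*$ on its boundary, and occupies a $2^{-P}$ fraction of the centered ball.

More precisely, we assign to each basin shape $S$ a *defect* $\kappa(S)\in[0,1]$. It measures how far the basin falls short of the Thales ball along rays from $\omega_0$. If the gradient of the risk is bounded by $L$ on the basin, the best excess risk that can be guaranteed independently of the dimension is exactly

$$\kappa(S)\,L\,\|\omega_0-\omega^*\|. \tag{1}$$

We approach this value with an algorithm that we call *Certify then Expand (CtE)*. It keeps the weights in a ball around $\omega_0$, and enlarges the ball only when the data certify that this is safe. Up to logarithms, it is as fast as SGD on a globally convex risk.

Section 2 defines the problem and the algorithm. Section 3 proves the upper bound in (1). Section 4 proves the matching lower bound, and shows that the centered ball of [15] is the right basin for gradient descent. Section 5 treats bandits, and Section 6 concludes.

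### 1.1 Related Work

High-probability analyses of stochastic gradient methods commonly localize their assumptions to a ball around the solution. Sadiev et al. [14] need convexity on a ball of radius $3R$, where $R\ge\|\omega_0-\omega^*\|$, and allow heavy-tailed noise. The thesis [15] allows any radius above $\|\omega_0-\omega^*\|$ under bounded noise. We use the noise model of [15], halve the radius, and remove the margin. We know of no earlier lower bound on the shape of the region.

The Thales ball is familiar in deterministic convex optimization. Haugazeau's method [8] projects the starting point onto convex sets that contain the solution, so its iterates lie in this ball. See [2, 3] for developments and [4] for related level methods with rates. With exact gradients, sufficiency of the Thales ball is therefore implicit in that literature, and we do not claim it. Our contributions are its necessity, the formula (1), and the near-optimal rate with noisy gradients. Noise matters because a single noisy cut can exclude the solution, while averaging every gradient to accuracy $\varepsilon$ leads to a bound of order $\varepsilon^{-4}$.

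CtE is assembled from known parts. Its radius update is an inexact Newton step on the value function of a norm-constrained problem. This step, and the product potential used to count the steps, come from the level-set methods of van den Berg and Friedlander [16] and Aravkin et al. [1]. Lin et al. [10] study stochastic level-set methods for globally convex problems. The inner loop is Nesterov's dual averaging [12]. We start it from the previous epoch's lower model, and this keeps all inner iterates in the basin.

Our lower bounds hide a random direction, following Nemirovski and Yudin [11]. Using random subsets of nearly orthogonal vectors as data is an idea of Feldman [6]. Spiraling gradient trajectories of planar convex functions appear in [5]. Ji et al. [9] relate gradient descent to the norm-constrained path when the infimum is not attained. In our setting the two behave differently. For contextual bandits with a regression oracle in place of a convexity assumption, see [7].

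## 2 Basins and optimization

### 2.1 Problem Formulation

We minimize a risk $\mathfrak R(\omega)=\mathbb E_z[\ell(\omega,z)]$ over a known closed convex set $\mathcal B\subset\mathbb R^P$. The learner receives a starting point $\omega_0\in\mathcal B$ and i.i.d. samples $z$. We write $\omega^*$ for a minimizer and call $\mathfrak R(\omega)-\mathfrak R(\omega^*)$ the *gap* of $\omega$.

**Assumption 1 (Regularity).** The loss is differentiable in $\omega$, with $\|\nabla\ell(\omega,z)\|\le D$ on $\mathcal B$. Moreover, $\|\omega^*-\omega_0\|\le R$. The learner knows $D$ and $R$.

For a black-box architecture, the only distinguished direction is $u=\omega^*-\omega_0$. We therefore consider basins that are symmetric about it. A *shape* is a compact convex set $S\subset\mathbb R^2$ that is symmetric about the horizontal axis and contains $(0,0)$ and $(1,0)$. Revolving it gives the convex set

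$$S[\omega_0,\omega^*]=\{\omega_0+su+y:\ y\perp u,\ (s,\|y\|/\|u\|)\in S\}.$$

If $u=0$, this set is $\{\omega_0\}$. A known preconditioner can be absorbed by a linear change of variables.

**Assumption 2 (Convex basin of shape $S$).** The set $\mathcal C=S[\omega_0,\omega^*]$ lies in $\mathcal B$. On $\mathcal C$, the risk is convex and $\|\nabla\mathfrak R\|\le L$.

The individual losses need not be convex anywhere.

The Thales ball corresponds to the *Thales disc*, with center $(1/2,0)$ and radius $1/2$. A ray from the origin at angle $\alpha$ leaves this disc at distance $\cos\alpha$. Let $\rho_S(\alpha)=\max\{\rho\ge0:\rho(\cos\alpha,\sin\alpha)\in S\}$. The defect of $S$ is

$$\kappa(S)=\sup_{0\le\alpha\le\pi/2}\big(\cos\alpha-\rho_S(\alpha)\big)_+ .$$

It vanishes exactly when $S$ contains the Thales disc. For example, the segment has defect $1$, and a tube around the segment has defect zero if and only if its radius is at least $1/2$.

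### 2.2 Algorithm

Here and in the proofs of Section 3, we use the variable $x=(\omega-\omega_0)/R$ and the loss $(\ell(\omega,z)-\ell(\omega_0,z))/(DR)$, and we divide the target accuracy $\varepsilon$ by $DR$. Thus $\omega_0=0$, $D=R=1$, and $|\ell(x,z)|\le\|x\|$.

The main subroutine tries to reach a given risk level $a$. It maintains an affine lower model of $\mathfrak R-a$. Each radius is chosen so that the model is still positive on the whole ball.

> **Reach$(a,\nu,\delta)$.** Set $J=\lceil4\log(1/\nu)\rceil$, $n=\lceil240\nu^{-2}\log(2J/\delta)\rceil$, $m_0\equiv0$ and $r_1=0$.
>
> For epochs $j=1,\dots,J$:
>
> 1. Set $M_0=m_{j-1}/4$ and $H_0=0$.
> 2. For $t=1,\dots,n$:
>    - Let $x_t=\arg\min_{\|x\|\le r_j}\{M_{t-1}(x)+\frac\nu2\|x\|^2\}$. Abort if $x_t\notin\mathcal B$.
>    - Draw a fresh $z_t$ and form the cut $c_t(y)=\ell(x_t,z_t)-a+\nabla\ell(x_t,z_t)^\top(y-x_t)$.
>    - Set $M_t=M_{t-1}+c_t/n$ and $H_t=H_{t-1}+c_t(x_t)/n$.
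>    - If $H_t\le-\nu$, or if $t=n$ and $H_n\le60\nu$, return $\frac1t\sum_{s\le t}x_s$.
> 3. Set $m_j=\frac45M_n$ and write $m_j(y)=A_j-G_j^\top y$.
> 4. Set $r_{j+1}=(A_j-16\nu)/\|G_j\|$. Abort unless this is a number in $[0,1]$.
>
> After an abort, or after the last epoch, return $0$.

The point $x_t$ is the projection of $-\nabla M_{t-1}/\nu$ onto a ball, so a step costs about as much as a step of SGD. The output always lies in $\mathcal B$ and has norm at most $1$.

The right level is unknown, so CtE searches for it.

> **CtE$(\varepsilon,\delta)$.** Set $I=\lceil\log_{4/3}(1/\varepsilon)\rceil$, $\underline a=-1$, $s=1$ and $\hat x=0$.
>
> Repeat $I$ times:
>
> 1. Let $x=\mathrm{Reach}(\underline a+s/4,\ s/250,\ \delta/(2I))$.
> 2. Average $\ell(x,z)$ over $n$ fresh samples, with $n$ as in that call.
> 3. If the average is at most $\underline a+5s/8$, set $\hat x\leftarrow x$. Otherwise set $\underline a\leftarrow\underline a+s/4$.
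> 4. Set $s\leftarrow3s/4$.
>
> Return $\hat x$.

Neither $S$ nor $L$ is an input.

## 3 High-probability guarantees for an arbitrary basin

**Theorem 3.1 (Suboptimality gap of CtE).** *Let Assumptions 1 and 2 hold. Let $0<\varepsilon<DR$, $\delta\in(0,1)$ and $\Lambda=\log(eDR/\varepsilon)$. CtE uses*

$$O\!\left(\frac{D^2R^2}{\varepsilon^2}\,\Lambda\log\frac{2\Lambda}\delta\right)$$

*samples, with one gradient evaluation at most for each. With probability at least $1-\delta$, its output $\hat\omega$ satisfies*

$$\mathfrak R(\hat\omega)-\mathfrak R(\omega^*)\le\kappa(S)\,L\,\|\omega^*-\omega_0\|+\varepsilon .$$

Even globally convex problems require $\Omega(D^2R^2/\varepsilon^2)$ samples [11]. Restricting convexity to the Thales ball thus costs at most logarithmic factors.

Throughout the proof, $u$ is the normalized minimizer and $k=\kappa(S)\|u\|\le1$. Define

$$a^*=\mathfrak R(u)+Lk,\qquad \mathcal T=\{x:\ \|x\|^2+k\|x\|\le x^\top u\}.$$

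A nonzero $x\in\mathcal T$ at angle $\alpha$ to $u$ satisfies $\|x\|/\|u\|\le\cos\alpha-\kappa(S)\le\rho_S(\alpha)$. Hence $\mathcal T\subset\mathcal C$.

Fix a call of Reach, with $\nu\le1/250$. Let $\bar c_t(y)=\mathfrak R(x_t)-a+\nabla\mathfrak R(x_t)^\top(y-x_t)$ be the exact cut at $x_t$. Let $\bar M_t$ and $\bar m_j$ be obtained from $M_t$ and $m_j$ by replacing every cut with its exact version.

**Lemma 3.2 (Noise in the models).** *With probability at least $1-\delta$, at every executed step and for all $\|y\|\le2$,*

$$|m_j(y)-\bar m_j(y)|\le\nu,\qquad |M_t(y)-\bar M_t(y)|\le2\nu,\qquad \Big|H_t-\frac1n\sum_{s\le t}(\mathfrak R(x_s)-a)\Big|\le\nu. \tag{2}$$

*Proof.* Within an epoch, consider the vectors

$$\big((c_s-\bar c_s)(0),\ \nabla(c_s-\bar c_s),\ (c_s-\bar c_s)(x_s)\big)\in\mathbb R^{P+2},$$

set to zero after termination. They are martingale differences. Since $\|x_s\|\le1$, their squared norms are at most $4^2+2^2+2^2=24$. By Lemma A.1, all their partial sums have norm at most $n\nu/\sqrt5$, except with probability $2e^{-n\nu^2/240}\le\delta/J$. Take a union bound over the epochs.

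This gives the third inequality, and also $|\frac1n\sum_{s\le t}(c_s-\bar c_s)(y)|\le\nu$ for $\|y\|\le2$. The first inequality follows by induction from $m_j=\frac15m_{j-1}+\frac45\cdot\frac1n\sum_sc_s$. The second follows from $M_t=\frac14m_{j-1}+\frac1n\sum_{s\le t}c_s$. ∎

The next lemma is the usual dual averaging estimate. In epoch $j$, write $\underline M_t=\min_{\|y\|\le r_j}M_t(y)$. By construction, $\underline M_0=0$ in the first epoch and $\underline M_0=4\nu$ in all later ones.

**Lemma 3.3 (Growth of the model).** *At every step, $\underline M_t\ge\underline M_0+H_t-\nu$.*

*Proof.* Let $\Phi_t=\min_{\|y\|\le r_j}\{M_t(y)+\frac\nu2\|y\|^2\}$. By strong convexity and $\|\nabla c_t\|\le1$, every $y$ in the ball satisfies

$$M_t(y)+\tfrac\nu2\|y\|^2\ge\Phi_{t-1}+\tfrac\nu2\|y-x_t\|^2+\frac{c_t(x_t)-\|y-x_t\|}{n}\ge\Phi_{t-1}+\frac{c_t(x_t)}n-\frac1{2\nu n^2}.$$

Summing over the steps and using $n\ge\nu^{-2}$ gives $\Phi_t\ge\Phi_0+H_t-\nu/2$. Finally, $\Phi_0\ge\underline M_0$ and $\underline M_t\ge\Phi_t-\nu/2$. ∎

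**Lemma 3.4 (Containment).** *If $a\ge a^*$ and (2) holds, then every iterate of Reach lies in $\mathcal T$.*

*Proof.* All iterates of the first epoch equal $0\in\mathcal T$. Consider the computation of $x_{t+1}$ in an epoch $j\ge2$, where $t\ge0$, and suppose that all earlier iterates lie in $\mathcal T$.

For $\|y-u\|\le k$, Assumption 2 shows that each earlier exact cut satisfies

$$\bar c(y)\le\bar c(u)+Lk\le\mathfrak R(u)-a+Lk\le0. \tag{3}$$

By (2), $M_t\le2\nu$ on this ball around $u$. On the other hand, $H_t>-\nu$ because the call has not returned, so Lemma 3.3 gives $\underline M_t\ge2\nu$. Writing $M_t(y)=A-G^\top y$, these two facts read

$$A-G^\top u+k\|G\|\ \le\ 2\nu\ \le\ A-r_j\|G\|.$$

Thus $(r_j+k)\|G\|\le G^\top u$. The point $x_{t+1}$ is a nonnegative multiple of $G$ with norm at most $r_j$. Therefore $(\|x_{t+1}\|+k)\|x_{t+1}\|\le x_{t+1}^\top u$. ∎

**Lemma 3.5 (Reaching the level).** *If $a\ge a^*$ and (2) holds, then the output $x$ of Reach satisfies $\mathfrak R(x)\le a+61\nu$.*

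*Proof.* All iterates lie in $\mathcal C\subset\mathcal B$, so step 2 never aborts. If step 2 returns an average, the claim follows from (2) and Jensen's inequality on $\mathcal C$. It remains to show that this happens.

Call epoch $j$ *full* if it ends with $h_j:=H_n>60\nu$. For such an epoch, put $N_j=\|G_j\|\le1$ and $b_j=A_j-N_jr_j-16\nu$. Lemma 3.3 gives

$$b_j\ge\tfrac45(h_j-\nu)-16\nu\ge\tfrac45h_j-17\nu>31\nu. \tag{4}$$

By (2) and (3), $m_j(u)\le\nu$, so $A_j\le N_j+\nu$. Consequently

$$0<b_j\le A_j-16\nu\le N_j,\qquad r_{j+1}=r_j+b_j/N_j\in[0,1].$$

So step 4 does not abort either.

Suppose that epochs $j$ and $j+1$ are full, and let $\bar x\in\mathcal C$ be the average iterate of epoch $j$. At $\bar x$, every exact cut is at most $\mathfrak R(\bar x)-a\le h_j+\nu$. The function $\bar m_{j+1}$ is a nonnegative combination of exact cuts with total weight at most one. Hence $m_{j+1}(\bar x)\le h_j+2\nu$. Since $\|\bar x\|\le r_j$, we also have

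$$m_{j+1}(\bar x)\ge A_{j+1}-N_{j+1}r_j=b_{j+1}+16\nu+b_j\frac{N_{j+1}}{N_j}.$$

By (4), $h_j-14\nu\le\frac54b_j+\frac{29}4\nu\le\frac32b_j$. Combining these bounds and applying the AM–GM inequality,

$$\frac{b_{j+1}}{b_j}+\frac{N_{j+1}}{N_j}\le\frac32,\qquad\text{so}\qquad b_{j+1}N_{j+1}\le\frac9{16}\,b_jN_j.$$

If all $J$ epochs were full, we would get $31\nu<\sqrt{b_JN_J}\le(3/4)^{J-1}\le\frac43\nu$, a contradiction. ∎

*Proof of Theorem 3.1.* By Lemma 3.2 and Hoeffding's inequality, with probability at least $1-\delta$, (2) holds in all $I$ calls and each validation average is within $s/8$ of its mean. On this event, we show that CtE maintains

$$\underline a\le a^*,\qquad \mathfrak R(\hat x)\le\underline a+s.$$

Both inequalities hold initially, since $\mathfrak R(0)=0$ and $\mathfrak R(u)\ge-1$.

If a candidate is accepted, its risk is at most $\underline a+3s/4$, as required. If it is rejected, its risk exceeds $\underline a+s/2>\underline a+s/4+61s/250$. Lemma 3.5 then implies $\underline a+s/4<a^*$. So the update of $\underline a$ is valid, and $\underline a+s$ is unchanged at the end of the round.

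After $I$ rounds, $s\le\varepsilon$ and $\mathfrak R(\hat x)\le a^*+\varepsilon$. A round uses at most $(J+1)n=O(s^{-2}\Lambda\log(2\Lambda/\delta))$ samples. Summing the geometric series and undoing the normalization finishes the proof. ∎

A call with $a<a^*$ may leave the basin. The validation step makes this harmless.

## 4 Lower bounds for smaller basins

### 4.1 Arbitrary algorithms

**Theorem 4.1 (The error floor is exact).** *Let $S$ be a shape and $0<\kappa'<\kappa(S)$. There are $c,D,P_0>0$, depending only on $S$ and $\kappa'$, with the following property. For every $P\ge P_0$, there are a ball $\mathcal B\subset\mathbb R^P$, a smooth loss, and a finite family of data distributions. Each distribution satisfies Assumptions 1 and 2 with $\omega_0=0$ and $\|\omega^*\|=R=L=1$. Consider any randomized algorithm that knows the loss and the family, and either*

1. *sees at most $cP$ samples, with unlimited computation, or*
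2. *sees no samples, but queries the exact risk and all its derivatives at up to $e^{cP}$ adaptively chosen points of $\mathcal B$.*

*For some distribution in the family, its output in $\mathcal B$ has gap larger than $\kappa'$ with probability at least $1-e^{-cP}$.*

Together with Theorem 3.1, this gives the precise meaning of (1). When $L=\|\omega^*-\omega_0\|=1$, the defect is the infimum of the gaps that can be guaranteed, for every $D$, with a sample size independent of $P$.

The reason for the Thales ball is geometric. Suppose the data reveal only one direction $e$, and the risk on the basin depends only on $e^\top\omega$. The learner would like to move to the projection of $\omega^*$ onto the line spanned by $e$. As $e$ varies, these projections sweep out the boundary of the Thales ball. If the basin misses one of them, the good part of the basin lies entirely to one side of the line, in a direction that the learner must guess.

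Choose $\alpha\in(0,\pi/2)$ and $s_0,s_1$ such that

$$\rho_S(\alpha)<s_0<s_1<\cos\alpha-\kappa'.$$

Let $B=\max_{p\in S}\|p\|$ and $\mathcal B=\{x:\|x\|\le B\}$. Let $e$ be the second coordinate vector. The first coordinate is reserved for Section 5. For a unit vector $v\perp e$, write

$$x_e=e^\top x,\qquad x_v=v^\top x,\qquad u_v=e\cos\alpha+v\sin\alpha,\qquad\mathcal C_v=S[0,u_v].$$

**Lemma 4.2 (Hidden caps).** *There are $\tau,\Gamma,c_0>0$, independent of $P$, such that for all large $P$ there is a set $V$ of at least $e^{c_0P}$ unit vectors, supported on the last $P-2$ coordinates, with these properties:*

1. *If $v\in V$, $x\in\mathcal C_v$ and $x_e\ge s_0$, then $x_v\ge3\tau$.*
2. *Every $x\in\mathcal B$ has $x_v\ge\tau$ for at most $\Gamma$ vectors $v\in V$.*
3. *Distinct $v,v'\in V$ satisfy $|v^\top v'|<\tau$.*

*Proof.* Projecting onto $\operatorname{span}(e,v)$ preserves the component along $u_v$ and does not lengthen the orthogonal component. It therefore maps $\mathcal C_v$ into its own planar section. In the coordinates $(x_e,x_v)$, this section is $S$ rotated by $\alpha$.

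The part of the section with $x_e\ge s_0$ is compact and convex, and contains $(\cos\alpha,\sin\alpha)$. It misses the line $x_v=0$, because $s_0>\rho_S(\alpha)$. So $x_v$ has a positive minimum on it, which we call $3\tau\le1$. This proves the first property.

Let $\mu=\tau^2/(2B^2)<\tau$. Draw $\lfloor e^{(P-2)\mu^2/4}\rfloor$ independent normalized sign vectors. By Hoeffding's inequality and a union bound, with positive probability all pairwise inner products lie in $[-\mu,\mu]$. Let $V$ be such a set. If $x_v\ge\tau$ for $N$ of its elements, the inner product of $x$ with their sum gives $N\tau\le B\sqrt{N+N^2\mu}$. Thus $N\le\Gamma:=2B^2/\tau^2$. ∎

Fix smooth nondecreasing functions $\chi,\gamma:\mathbb R\to[0,1]$. Let $\chi$ be $0$ up to $s_0$ and $1$ from $s_1$ on. Let $\gamma$ be $0$ up to $2\tau$ and $1$ from $3\tau$ on. The first property gives

$$\chi(x_e)\,\gamma(x_v)=\chi(x_e)\qquad\text{for all }x\in\mathcal C_v. \tag{5}$$

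*Proof of Theorem 4.1.* Let $\psi(t)=\sqrt{(t-\cos\alpha)^2+\nu_0^2}-\nu_0$, where $0<\nu_0<\cos\alpha-s_1-\kappa'$. This function is nonnegative, convex and $1$-Lipschitz, and it exceeds $\kappa'$ for $t\le s_1$. A sample is a subset $z\subset V$, and the loss is

$$\ell(x,z)=\psi(x_e)+\chi(x_e)\prod_{v'\in z}\big(1-\gamma(x_{v'})\big).$$

By Lemma 4.2, its gradient on $\mathcal B$ is bounded by $D=1+\|\chi'\|_\infty+\Gamma\|\gamma'\|_\infty$.

Under the distribution $\mathcal D_{v,q}$, the set $z$ always contains $v$, and contains every other vector independently with probability $q$. We use $q\in\{0,q_0\}$, where $q_0=(1-\kappa')/(2\Gamma)$.

By (5), the second term of the loss vanishes on $\mathcal C_v$. It is nonnegative on $\mathbb R^P$, so its gradient vanishes there too. Hence Assumption 2 holds with $L=1$, and $u_v$ is a global minimizer with risk zero.

Next, every $x\in\mathcal B$ with $x_v<2\tau$ has risk above $\kappa'$. If $x_e\le s_1$, this is due to $\psi$. Otherwise $\chi(x_e)=1$, and the product equals $1$ unless $z$ contains one of at most $\Gamma$ vectors different from $v$. The risk is then at least $1-q\Gamma>\kappa'$. So a successful output $\hat x$ must satisfy $\hat x_v\ge2\tau$. We draw $v$ uniformly from $V$ and bound the probability of this event.

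For the first claim, take $q=q_0$. Let $\mathcal Q$ include every vector of $V$ independently with probability $q_0$. Then $\mathcal D_{v,q_0}\le\mathcal Q/q_0$ pointwise. With $n$ samples, the success probability is at most

$$\frac{q_0^{-n}}{|V|}\sum_{v\in V}\mathbb P_{\mathcal Q^n}[\hat x_v\ge2\tau]\le\frac{\Gamma q_0^{-n}}{|V|}.$$

For the second claim, take $q=0$. On the open set $\{x_v<2\tau\}$, the risk equals $\psi(x_e)+\chi(x_e)$, which does not depend on $v$. Fix the algorithm's randomness and run it on this function for $n$ queries. For all but $(n+1)\Gamma$ vectors $v$, the queries and the output all lie in $\{x_v<2\tau\}$. For those $v$, the run on the true risk is identical and fails. The success probability is at most $(n+1)\Gamma/|V|$.

Both bounds are below $e^{-cP}$ for small $c$ and large $P$. ∎

### 4.2 Gradient descent

The containment theorem of [15] applies to any centered ball that has $\omega_0$ in its interior. For gradient descent with small steps, no part of the limiting ball can be given up.

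**Theorem 4.3 (Gradient descent needs the centered ball).** *Suppose that a shape $S$ does not contain the disc with center $(1,0)$ and radius $1$. Then there is a continuously differentiable risk on $\mathbb R^2$ that has a unique minimizer $\omega^*$ and is convex on $S[\omega_0,\omega^*]$, and there are $c,\zeta_0>0$, such that the following holds. For all step sizes $\zeta_t\in[0,\zeta_0]$, the iterates $\omega_{t+1}=\omega_t-\zeta_t\nabla\mathfrak R(\omega_t)$, and all their averages, have gap at least $c$.*

In particular, on the Thales ball CtE converges, while SGD with the vanishing step sizes of [15] can fail even without noise. The proof, in Appendix A.1, steers gradient descent along a logarithmic spiral to a point outside the basin.

## 5 Analysis of the bandit problem

We use the bandit model of [15]. The contexts $(X_{t,1},\dots,X_{t,K})$ are i.i.d. over the rounds $t=1,\dots,T$, and all $K\ge2$ actions have the same marginal distribution. Action $a$ yields the reward $\mathbf w^{*\top}\varphi_{\theta^*}(X_{t,a})+\eta_t$, with independent, identically distributed, zero-mean noise $\eta_t$. The weights are $\omega=(\mathbf w,\theta)$, where $\mathbf w\in\mathbb R^d$ is the last layer. They range over $\mathcal B=\{\|\mathbf w\|\le B_{\mathbf w},\ \|\theta\|\le B_\theta\}$.

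The representation $\varphi_\theta$, its Jacobian in $\theta$, and the noise are bounded. We call these bounds, together with $B_{\mathbf w}$ and $B_\theta$, the *regularity constants*. The risk is the mean squared error of the predicted reward of a uniformly random action. The gradients of the squared loss in $\mathbf w$ and $\theta$ have bounds $D_{\mathbf w}$ and $D_\theta$ that depend only on the regularity constants. Regret is the expected total reward lost against the best action of each round. The notation $\widetilde O$ hides the regularity constants and logarithms of $K$ and $T$.

### 5.1 Main result

**Theorem 5.1 (Regret dichotomy).** *Fix a shape $S$. Suppose the learner is given $\omega_0$, and the risk satisfies Assumption 2.*

1. *If $S$ contains the Thales disc, then exploring with CtE and committing to its output has regret $\widetilde O(K^{2/5}T^{4/5})$.*
2. *Otherwise, there are regularity constants and $c,C>0$, depending only on $S$, such that for every $T$ some architecture with $d=1$ and at most $CT$ weights forces worst-case regret at least $cT$ on every learner.*

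The second part holds even if the rewards are noiseless and the learner knows the architecture and has unlimited computation. It does not follow from Theorem 4.1, since the loss must now be a realizable squared error, and a learner might act well without finding good weights. We prove it in Appendix A.2.

*Proof of the first part.* Take $D=D_{\mathbf w}+D_\theta$ and $R=2(B_{\mathbf w}+B_\theta)$. Run CtE on uniformly random actions, with $\varepsilon=DR(KT^2)^{-1/5}$ and $\delta=1/(2T)$. This takes $\widetilde O(K^{2/5}T^{4/5})$ rounds, each of bounded regret. Afterwards, act greedily.

The rest is a standard estimate. Let $E_a$ be the error of the predicted mean reward of action $a$. If the greedy action $A$ differs from the best action $A^*$, the loss in reward is at most $|E_A|+|E_{A^*}|\le(2\sum_aE_a^2)^{1/2}$. Each $\mathbb E[E_a^2]$ equals the gap of the output. When CtE succeeds, the greedy rounds therefore cost at most $T\sqrt{2K\varepsilon}=O(K^{2/5}T^{4/5})$. Its failure contributes $O(1)$. ∎

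### 5.2 Unknown last layer

In [15], the learner is given only the representation weights $\theta_0$. Define

$$\Sigma_0=\mathbb E[\varphi_{\theta_0}\varphi_{\theta_0}^\top],\qquad \epsilon_0^2=\mathbb E\big[(\mathbf w^{*\top}(\varphi_{\theta^*}-\varphi_{\theta_0}))^2\big],\qquad\epsilon_\theta=\|\theta_0-\theta^*\|.$$

The thesis assumes that, for some $\epsilon_c<1$, the risk is convex on

$$\mathcal E=\{\|\mathbf w-\mathbf w^*\|_{\Sigma_0}^2+\|\theta-\theta^*\|^2<\epsilon_c^2\}\subset\mathcal B.$$

It obtains regret $\widetilde O((KT)^{4/5})$ when $d=O(T^{2/5})$ and $\epsilon_c^2-2d\epsilon_0^2-\epsilon_\theta^2$ is a positive constant.

**Corollary 5.2 (Ridge regression followed by CtE).** *Suppose the risk is convex on $\mathcal E\subset\mathcal B$, the value $\epsilon_c<1$ is known, and $\Delta=\epsilon_c^2-\epsilon_0^2-\epsilon_\theta^2>0$. Then a learner that does not know $\Delta$ achieves regret $\widetilde O(K^{2/5}T^{4/5}+\Delta^{-5/2})$ for every $d$.*

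The gains in $K$ and $d$ come from standard estimates. Theorem 3.1 is what removes the margin from the leading term.

*Proof.* Constants $c,C,C'$ depend only on the regularity constants. Play $T_1=\lceil T^{4/5}\rceil$ random actions $X_t$. Write $\varphi_t=\varphi_{\theta_0}(X_t)$ and $e_t=\mathbf w^{*\top}(\varphi_{\theta^*}(X_t)-\varphi_t)$, and let $\widehat{\mathbb E}$ denote the average over these rounds. Take $\lambda=C\sqrt{\log(2T)/T_1}$. By Lemma A.1, with probability at least $1-1/T$,

$$\|\widehat{\mathbb E}[\varphi_t\varphi_t^\top]-\Sigma_0\|_F\le\lambda,\qquad\|\widehat{\mathbb E}[\eta_t\varphi_t]\|\le\lambda,\qquad\widehat{\mathbb E}[e_t^2]\le\epsilon_0^2+\lambda.$$

The complementary event contributes $O(1)$ regret. If $\lambda>c\Delta$, then $T=\widetilde O(\Delta^{-5/2})$ and the claim is trivial. So assume $\lambda\le c\Delta$ for a small $c$.

Since $\mathcal E\subset\mathcal B$, the semi-axes of $\mathcal E$ in $\mathbf w$ are at most $B_{\mathbf w}$. Hence

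$$A:=\widehat{\mathbb E}[\varphi_t\varphi_t^\top]+\lambda I\succeq\Sigma_0\succeq(\epsilon_c/B_{\mathbf w})^2I.$$

The Ridge estimate $\mathbf w_0$ satisfies $A(\mathbf w_0-\mathbf w^*)=\widehat{\mathbb E}[(e_t+\eta_t)\varphi_t]-\lambda\mathbf w^*$. By Cauchy–Schwarz, $y^\top\widehat{\mathbb E}[e_t\varphi_t]\le\widehat{\mathbb E}[e_t^2]^{1/2}\|y\|_A$ for all $y$. Using $\epsilon_0^2,\lambda\le\epsilon_c^2$, we get

$$\|\mathbf w_0-\mathbf w^*\|_A^2\le\Big(\sqrt{\epsilon_0^2+\lambda}+\frac{\lambda(1+B_{\mathbf w})B_{\mathbf w}}{\epsilon_c}\Big)^2\le\epsilon_0^2+C'\lambda<\epsilon_0^2+\Delta.$$

In the coordinates $(A^{1/2}\mathbf w,\theta)$, the point $\omega_0=(\mathbf w_0,\theta_0)$ thus lies in the open ball of radius $\epsilon_c$ around $\omega^*$. This ball contains the Thales ball, and it lies in $\mathcal E$ because $A\succeq\Sigma_0$. Assumption 1 holds in these coordinates with $R=\epsilon_c$ and $D=D_{\mathbf w}B_{\mathbf w}/\epsilon_c+D_\theta$, so $DR=O(1)$. We conclude as in the first part of Theorem 5.1. ∎

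## 6 Conclusion

Among symmetric convex basins, there is a smallest one that permits dimension-independent fine-tuning, and it is the Thales ball. Every shape that misses part of it has the error floor (1) and allows linear regret. Small-step gradient descent needs twice the radius. This gives an optimization reason to keep the weights close to their pre-trained values and to relax this constraint gradually.

Our lower bounds are worst-case statements about constructed losses and architectures. They do not cover assumptions that refer to the risk itself, such as convexity on a sublevel set. The constant $D$ in Theorem 4.1 grows as $\kappa'$ approaches $\kappa(S)$, and we have not determined the floor for a fixed ratio $D/L$. We also leave open whether the factor $\Lambda$ in Theorem 3.1 is necessary.

## A Appendix

### A.1 Proof of Theorem 4.3

Place $\omega^*$ at the origin and $\omega_0$ at $(1,0)$, and use polar coordinates $(r,\vartheta)$. The basin is closed and symmetric, and does not contain the unit disc. It therefore misses a neighborhood of some point $p$ with $0<r_p<1$ and $0<\vartheta_p<\pi$.

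Let $\Omega$ be an open sector of angle less than $\pi$ that contains all directions $\vartheta\in[0,\vartheta_p]$. With $b=\vartheta_p/\log(1/r_p)$, define coordinates on $\Omega$ by

$$F=\log r-b\vartheta,\qquad Y=b\log r+\vartheta.$$

Their gradients are nonzero and orthogonal. At $\omega_0$ we have $F=Y=0$. At $p$ we have $Y=0$ and $F=F_p<0$.

**A convex function.** The curve $r=e^{b\vartheta}$ is a logarithmic spiral and has positive curvature. Take its arc over a sector slightly larger than $\Omega$, still of angle less than $\pi$. The tangent turns by less than $\pi$ along this arc. So the arc lies on the boundary of the intersection of its tangent half-planes, and this intersection has the origin in its interior.

Intersect this set with a large disc, and take the union of all discs of a small fixed radius contained in the result. We obtain a convex body with $C^1$ boundary and with the origin in its interior. Within $\Omega$, its boundary is the spiral. Let $g$ be the square of its gauge. Then $g$ is convex, continuously differentiable, positive away from the origin, and equal to $e^{2F}$ on $\Omega$.

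**A plateau outside the basin.** Choose $\sigma>0$ so small that the box $\{|F-F_p|\le3\sigma,\ |Y|\le3\sigma\}$ misses the basin, and that both the box and the strip

$$Z=\{F_p-\sigma\le F\le0,\ |Y|\le\sigma\}$$

are compact subsets of $\Omega$. Let $\Psi$ be smooth and nondecreasing, constant on $[F_p-\sigma,F_p+\sigma]$, and equal to the identity outside $[F_p-2\sigma,F_p+2\sigma]$. Let $\xi$ be a smooth cutoff that equals $1$ on $[-2\sigma,2\sigma]$ and is supported in $(-3\sigma,3\sigma)$. Set

$$\mathfrak R=\exp\big(2F+2\xi(Y)(\Psi(F)-F)\big)$$

on the box, and $\mathfrak R=g$ elsewhere. This function is $C^1$, convex on the basin, and positive except at the origin.

**The trajectory.** Near $Z$ we have $\mathfrak R=e^{2\Psi(F)}$. A gradient step from $Z$ therefore has the form $\omega\mapsto\omega-\tilde\zeta\nabla F(\omega)$ with $0\le\tilde\zeta\le C\zeta_0$. Moreover, $\tilde\zeta=0$ when $F\le F_p+\sigma$. By Taylor's theorem and compactness, for a suitable $C$ and all small $\zeta_0$, such a step lowers $F$ by an amount in $[\tilde\zeta/C,\,C\tilde\zeta]$ and changes $Y$ by at most $C\tilde\zeta^2$.

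Suppose all iterates so far lie in $Z$. If $C^2\zeta_0\le2\sigma$, the next one cannot jump over the plateau, so it has $F\ge F_p-\sigma$. The values $\tilde\zeta$ used up to it then sum to at most $C(|F_p|+\sigma)$. Hence it has $|Y|\le C^3\zeta_0(|F_p|+\sigma)$, which is at most $\sigma$ for small $\zeta_0$.

By induction, the trajectory stays in $Z$. The convex hull of $Z$ is a compact subset of $\Omega$, so $\mathfrak R$ has a positive minimum on it. ∎

### A.2 Proof of Theorem 5.1, second part

Fix any $\kappa'\in(0,\kappa(S))$ and use the objects of Section 4.1. Let $W\ge2B$ and $\beta>0$ be constants chosen below. We identify a point $x\in\mathbb R^P$ with $(w-W,\theta)$, where $w$ is the scalar last layer. The vectors $e$, $v$ and $u_v$ have first coordinate zero, so we regard them as vectors in the space of $\theta$. Set $\omega_0=(W,0)$, $\omega^*=(W,u_v)$, $B_{\mathbf w}=W+B$ and $B_\theta=B$.

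**The network.** An input is $X=(\xi_0,(\xi_{v'},\sigma_{v'})_{v'\in V})$, with entries in $\{-1,0,1\}$. Let $\varphi_\theta(X)=1+g_\theta(X)/W$, where

$$g_\theta(X)=\xi_0(\theta_e-\cos\alpha)+\sum_{v'\in V}\xi_{v'}(\theta_{v'}-\tau)_+^2+\beta\chi(\theta_e)\sum_{v'\in V}\sigma_{v'}\gamma(\theta_{v'}).$$

At any $\|\theta\|\le B$, at most $\Gamma$ terms of each sum have a nonzero value or gradient. So the regularity constants do not depend on $P$.

In instance $v$, the entries of $X$ are independent. The entries $\xi_0$ and $\sigma_{v'}$ are uniform signs. We set $\xi_v=0$, and the other $\xi_{v'}$ are uniform on $\{-1,0,1\}$. The context in round $t$ is $X_{t,a}=(-1)^aX_t$ for a fresh copy $X_t$, so all actions have the same marginal distribution. There is no reward noise. Lemma 4.2 gives $g_{u_v}(X)=\beta\sigma_v$. The reward of action $a$ is therefore

$$W+(-1)^a\beta\,\sigma_{t,v}.$$

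**Convexity on the basin.** Put $y=w/W$, which lies in $[1/2,3/2]$ on the basin. The entries of $X$ are independent and centered. Using (5), the risk agrees on the basin with the $C^2$ function

$$\widetilde{\mathfrak R}=W^2(y-1)^2+y^2Q(\theta)+\beta^2E(y,\theta),$$

where

$$Q=(\theta_e-\cos\alpha)^2+\frac23\sum_{v'\ne v}(\theta_{v'}-\tau)_+^4,\qquad E=(y\chi(\theta_e)-1)^2+y^2\chi(\theta_e)^2\sum_{v'\ne v}\gamma(\theta_{v'})^2.$$

Fix a point of the basin, and let primes denote derivatives along a line with velocity $(\dot y,\dot\theta)$. Let $\mathcal A=\{v'\ne v:\theta_{v'}\ge2\tau\}$, which has at most $\Gamma$ elements. Then

$$Q''\ge2\dot\theta_e^2+8\tau^2\sum_{v'\in\mathcal A}\dot\theta_{v'}^2.$$

In the sum defining $E$, the terms outside $\mathcal A$ vanish near the point. It follows that $|E''|\le C_1(\dot y^2+Q'')$, for a constant $C_1$ independent of $P$, $W$ and $\beta$.

Each summand $q$ of $Q$ satisfies $(q')^2\le2qq''$, so $(Q')^2\le2QQ''$ by Cauchy–Schwarz. Hence $|4y\dot yQ'|\le\frac12y^2Q''+16\dot y^2Q$, and

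$$(y^2Q)''=2\dot y^2Q+4y\dot yQ'+y^2Q''\ge\tfrac18Q''-14\dot y^2Q.$$

Also $Q\le\bar Q:=(B+1)^2+\Gamma B^4$. Choose $\beta^2=1/(8C_1)$ and $W^2=\max\{4B^2,\,7\bar Q+1\}$. Then

$$\widetilde{\mathfrak R}''\ge\big(2W^2-14\bar Q-\tfrac18\big)\dot y^2\ge0.$$

So the risk is jointly convex in $(w,\theta)$ on the basin.

**Regret.** Draw $v$ uniformly from $V$. Before acting in round $t$, the learner has seen $X_1,\dots,X_t$ and, through the rewards, the values $\sigma_{s,v}$ for $s<t$. The posterior of $v$ is uniform on

$$V_t=\{v':\ \xi_{s,v'}=0\text{ for all }s\le t,\quad\sigma_{s,v'}=\sigma_{s,v}\text{ for all }s<t\}.$$

This set is independent of the signs $(\sigma_{t,v'})_{v'\in V}$. The expected reward of any learner in round $t$ is thus at most

$$W+\beta\,\mathbb E\Big|\frac1{|V_t|}\sum_{v'\in V_t}\sigma_{t,v'}\Big|\le W+\beta\sqrt{\mathbb E[1/|V_t|]}.$$

The variable $|V_t|-1$ is binomial, with $|V|-1$ trials and success probability $p_t\ge6^{-t}$. Therefore

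$$\mathbb E[1/|V_t|]=\frac{1-(1-p_t)^{|V|}}{p_t|V|}\le\frac{6^t}{|V|}.$$

Choose $P=O(T)$ so that $|V|\ge4\cdot6^T$. The best action always earns $W+\beta$, so every round has expected regret at least $\beta/2$. Some instance $v$ then has regret at least $\beta T/2$. ∎

### A.3 External results

**Lemma A.1 (Hoeffding–Azuma inequality in Hilbert space; Theorem 3.5 in [13]).** *Let $d_1,\dots,d_n$ be martingale differences in a separable Hilbert space, with $\|d_s\|\le b$ almost surely. Then for all $x>0$,*

$$\mathbb P\Big[\max_{t\le n}\Big\|\sum_{s\le t}d_s\Big\|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2nb^2}\Big).$$
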